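# Causality and Critical Parameters in One-Dimensional Total Variation Denoising: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Yip and Park's description of the solutions of the discrete one-dimensional total variation (TV) denoising problem with quadratic fitting term. The proof has three steps. (1) Moving a single sample shows that denoising never creates, enlarges or reverses a jump. (2) The triangle inequality then gives causality: denoising with parameter $\lambda$ and again with parameter $\mu$ is the same as denoising once with $\lambda+\mu$. (3) Moving a single flat region gives the exact solution. For every signal of length $n$, this yields the piecewise linear solution path, its at most $n-1$ positive critical parameters, and the recursion that computes them. No dual problem, subgradient, Lagrange multiplier or induction over merging events is used.

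## 1. Introduction

### 1.1. The TV Denoising Model

The model of Rudin, Osher and Fatemi [9] removes noise from a signal by penalizing its total variation. For $x\in\mathbb R^n$ put

$$D_ix=x_{i+1}-x_i,\qquad \mathrm{TV}(x)=\sum_{i=1}^{n-1}|D_ix|.$$

Given data $f\in\mathbb R^n$ and $\lambda\ge0$, the discrete one-dimensional model minimizes

$$J_\lambda(x;f)=\tfrac12\|x-f\|^2+\lambda\,\mathrm{TV}(x),\tag{1.1}$$

where the norm is Euclidean. In statistics this problem is called the fused lasso. The objective is continuous, coercive and strictly convex, so it has a unique minimizer $T_\lambda f$. When $f$ is fixed we write $u(\lambda)=T_\lambda f$. In particular, $u(0)=f$.

### 1.2. Objectives

Our aim is a simpler proof of the main result of Yip and Park [13]. They present it as a chain of statements (Lemma 2.3 through Corollary 2.9, and Propositions 3.1–3.3). We collect these in Theorem 3.2 and Corollary 3.3. The result is known, and only the proof is our contribution.

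**1.2.1. Critical λ's.** The signs of the differences $D_iu(\lambda)$ change at no more than $n-1$ values of $\lambda$. The difficulty is to show that neighboring samples which have merged never separate. In [13] this is the subject of a long perturbation argument, Lemma 2.3.

Several other proofs exist. Friedman, Hastie, Höfling and Tibshirani [6, Proposition 2] invert a tridiagonal system of subgradient equations on each flat region, and repeat this after each merger. Tibshirani and Taylor [12] use a boundary lemma for the dual problem. Cristoferi [4] treats more general fitting terms by continuity and an analysis of local configurations.

The shortest argument for the count that we know is that of Bento, Furmaniak and Ray [1]. Its last step takes a few lines. It relies on the dual formulation, on the quoted fact that the path is continuous with finitely many linear pieces, and on an analysis of the transitions at a breakpoint. We need none of these: non-separation is an immediate consequence of causality.

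**1.2.2. Causality.** This is the identity $T_{\lambda+\mu}=T_\mu\circ T_\lambda$. In [13] it is read off from the solution formulas. We prove it first and obtain the path from it.

The closest earlier argument is Overgaard's [8, Theorem 2, Propositions 5 and 8], for signals on an interval. He bounds the derivative of the solution by that of the data, deduces the analogue of our identity (2.1), and then obtains causality. We follow that order of ideas. His first step uses the taut string and the Lewy–Stampacchia inequality, and his last step combines two dual solutions. Composing minimizers by adding their optimality conditions also appears in Yu [14] and, for TV, in Shi, Tu, Xu and Yin [10, Appendix D.2]. In the continuous setting, the resulting monotonicity of jumps is discussed in [5]; see also [2].

We make two simplifications in the discrete setting. The bound on jumps comes from moving one sample, which is a standard kind of variation. The optimality conditions are replaced by a direct comparison: test both minimizers with the same increment $h$, and obtain minimality for the combined problem with increment $2h$. We have not found this derivation of the theorem in the literature.

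**1.2.3. Dynamics of Solutions.** Between critical parameters each flat region moves at an explicit constant speed. The solution can therefore be advanced from one critical parameter to the next, a procedure called parameter marching in [13]. The same dynamics were obtained by Brox et al. [3] and Steidl et al. [11], who identified them with TV diffusion. Our formula on a flat region is the usual one. Since causality is already available, we never have to construct a candidate path and verify its optimality. Ties in the data and simultaneous mergers need no separate treatment.

Causality is proved in §2, and the rest of the theorem in §3. These two sections use no result from the references. An example is worked in §4, and §5 discusses the reach of the method.

## 2. Causality

We begin by comparing a solution with its own data.

**Lemma 2.1.** *Let $u\in\mathbb R^n$, $\mu\ge0$ and $v=T_\mu u$. For every $i$, the number $D_iv$ lies in the closed interval with endpoints $0$ and $D_iu$.*

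*Proof.* There is nothing to prove if $D_iv=0$. Otherwise write $\{i,i+1\}=\{j,l\}$ with $v_j<v_l$, and raise $v_j$ by a small $\varepsilon>0$. The term $|v_l-v_j|$ of $\mathrm{TV}(v)$ falls by $\varepsilon$. At most one other term involves $v_j$, and it rises by at most $\varepsilon$. So the total variation does not increase.

If $v_j<u_j$, the fitting term would strictly decrease, contradicting minimality. Hence $u_j\le v_j$. Lowering $v_l$ shows in the same way that $v_l\le u_l$. Thus

$$u_j\le v_j<v_l\le u_l.\qquad\square$$

**Proposition 2.2.** *For all $f\in\mathbb R^n$ and $\lambda,\mu\ge0$, we have $T_{\lambda+\mu}f=T_\mu T_\lambda f$.*

*Proof.* Let $u=T_\lambda f$ and $v=T_\mu u$. By Lemma 2.1,

$$\mathrm{TV}(u)=\mathrm{TV}(v)+\mathrm{TV}(u-v).\tag{2.1}$$

Fix $h\in\mathbb R^n$ and put $\Delta=\mathrm{TV}(v+h)-\mathrm{TV}(v)$. Apply the triangle inequality to $u+h=(v+h)+(u-v)$, using (2.1), and to $2(v+h)=(v+2h)+v$. This gives

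$$\mathrm{TV}(u+h)-\mathrm{TV}(u)\le\Delta,\qquad 2\Delta\le \mathrm{TV}(v+2h)-\mathrm{TV}(v).$$

Comparing the minimizer $u$ with $u+h$, and the minimizer $v$ with $v+h$, we therefore get

$$0\le\langle u-f,h\rangle+\tfrac12\|h\|^2+\lambda\Delta,$$

$$0\le\langle v-u,h\rangle+\tfrac12\|h\|^2+\mu\Delta.$$

Add these inequalities and multiply by two:

$$0\le\langle v-f,2h\rangle+\tfrac12\|2h\|^2+2(\lambda+\mu)\Delta\le J_{\lambda+\mu}(v+2h;f)-J_{\lambda+\mu}(v;f).$$

Since $h$ is arbitrary, $v=T_{\lambda+\mu}f$. $\square$

Every solution can now serve as the data for all later ones.

**Corollary 2.3.** *Fix $f\in\mathbb R^n$. For all $\lambda,\mu\ge0$ and every $i$, the number $D_iu(\lambda+\mu)$ lies in the closed interval with endpoints $0$ and $D_iu(\lambda)$. Moreover,*

$$\|u(\lambda+\mu)-u(\lambda)\|^2\le2\mu\,\mathrm{TV}(f),\tag{2.2}$$

*so $u(\lambda)$ is continuous in $\lambda$.*

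*Proof.* Put $u=u(\lambda)$ and $v=u(\lambda+\mu)=T_\mu u$. The first claim is Lemma 2.1. For the second,

$$\tfrac12\|v-u\|^2\le J_\mu(v;u)\le J_\mu(u;u)=\mu\,\mathrm{TV}(u)\le\mu\,\mathrm{TV}(f),$$

where the last step is Lemma 2.1 applied to $u=T_\lambda f$. $\square$

## 3. Critical λ's and Dynamics of the Exact Solutions

### 3.1. Explicit Solution on a Flat Region

For $x\in\mathbb R^n$ let $\delta_i(x)=\operatorname{sgn}D_ix\in\{-1,0,1\}$ for $1\le i<n$, and let $\delta_0(x)=\delta_n(x)=0$. We call $\delta(x)$ the *shape* of $x$. A *flat region* of $x$ is a maximal interval of indices on which $x$ is constant. For $i$ in the flat region $R=\{p,\dots,q\}$, define

$$a_i(x)=\frac1{|R|}\sum_{j\in R}f_j,\qquad \alpha_i(x)=\frac{\delta_q(x)-\delta_{p-1}(x)}{|R|}.\tag{3.1}$$

The vectors $a(x)$ and $\alpha(x)$ depend on $x$ only through its shape.

**Lemma 3.1.** *If $u=T_\lambda f$, then $u=a(u)+\lambda\alpha(u)$.*

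*Proof.* Add $t$ to every entry of a flat region $R=\{p,\dots,q\}$ of $u$. For small $|t|$, the total variation changes by exactly $t(\delta_{p-1}(u)-\delta_q(u))$. The objective is thus a quadratic in $t$ near its minimum point $t=0$, and its derivative there vanishes:

$$\sum_{j\in R}(u_j-f_j)+\lambda\bigl(\delta_{p-1}(u)-\delta_q(u)\bigr)=0.$$

Divide by $|R|$. $\square$

### 3.2. Critical Values of λ

We can now prove the full result.

**Theorem 3.2.** *Let $f\in\mathbb R^n$ be arbitrary, and let $u(\lambda)$ minimize (1.1).*

*(i) (Causality.) For all $\lambda,\mu\ge0$, we have $u(\lambda+\mu)=T_\mu u(\lambda)$.*

*(ii) (Critical parameters.) There is a unique finite sequence*

$$0=\lambda_0<\lambda_1<\dots<\lambda_K<\lambda_{K+1}=\infty$$

*such that the shape of $u(\lambda)$ is constant on each $[\lambda_k,\lambda_{k+1})$ and differs between consecutive intervals. Each change turns one or more nonzero signs into zero and leaves the others fixed. Moreover, $K\le n-1$.*

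*(iii) (Dynamics.) Put $u^{(k)}=u(\lambda_k)$, $a^{(k)}=a(u^{(k)})$ and $\alpha^{(k)}=\alpha(u^{(k)})$. For $0\le k\le K$ and every finite $\lambda\in[\lambda_k,\lambda_{k+1}]$,*

$$u(\lambda)=a^{(k)}+\lambda\alpha^{(k)}=u^{(k)}+(\lambda-\lambda_k)\alpha^{(k)}.\tag{3.2}$$

*The vector $u(\lambda)$ always has the same mean as $f$, and it is a constant vector exactly when $\lambda\ge\lambda_K$.*

*(iv) (Parameter marching.) For $0\le k\le K$, with $\min\emptyset=\infty$,*

$$\lambda_{k+1}=\lambda_k+\min\left\{\frac{u^{(k)}_{i+1}-u^{(k)}_i}{\alpha^{(k)}_i-\alpha^{(k)}_{i+1}}\;:\;\alpha_i^{(k)}\ne\alpha_{i+1}^{(k)}\right\}.\tag{3.3}$$

*Proof.* (i) This is Proposition 2.2.

(ii) Put $d_i(\lambda)=D_iu(\lambda)$. By Corollary 2.3, $d_i$ is continuous, never reverses sign, and stays zero once it is zero. Hence there is $\tau_i\in[0,\infty]$ such that $d_i$ has a fixed nonzero sign for $\lambda<\tau_i$ and vanishes for $\lambda\ge\tau_i$. The shape changes exactly at the distinct values among $\tau_1,\dots,\tau_{n-1}$ that lie in $(0,\infty)$. These are $\lambda_1,\dots,\lambda_K$.

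(iii) The shape is constant on $[\lambda_k,\lambda_{k+1})$, so Lemma 3.1 gives (3.2) there. Continuity extends it to a finite right endpoint. The mean is preserved because $\sum_ia^{(k)}_i=\sum_if_i$, while $\sum_i\alpha_i^{(k)}$ telescopes to $\delta_n-\delta_0=0$.

By (2.2), $\|u(\lambda)-f\|=O(\sqrt\lambda)$, so the final slope $\alpha^{(K)}$ is zero. If $\{1,\dots,q\}$ is the first flat region of $u^{(K)}$, then $0=\alpha_1^{(K)}=\delta_q(u^{(K)})/q$, which forces $q=n$. Thus $u(\lambda)$ is a constant vector for $\lambda\ge\lambda_K$. By (ii), every earlier shape has a nonzero sign.

(iv) For $k=K$ the set is empty, since $\alpha^{(K)}=0$. Let $k<K$. On $[\lambda_k,\lambda_{k+1}]$, the function $d_i$ agrees with the affine function

$$\ell_i(\lambda)=u^{(k)}_{i+1}-u^{(k)}_i-(\lambda-\lambda_k)\bigl(\alpha_i^{(k)}-\alpha_{i+1}^{(k)}\bigr).$$

The right side of (3.3) is the least root of the nonconstant $\ell_i$. By Corollary 2.3, $|\ell_i|$ is nonincreasing on $[\lambda_k,\lambda_{k+1}]$, so each such root is at least $\lambda_{k+1}$. For an index with $\tau_i=\lambda_{k+1}$, we have $\ell_i(\lambda_k)\ne0=\ell_i(\lambda_{k+1})$, so this bound is attained. $\square$

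The version of (3.3) in [13] also requires $u_i^{(k)}\ne u_{i+1}^{(k)}$. This is automatic, because $\alpha^{(k)}$ is constant on flat regions.

The speeds listed in [13, Proposition 3.3] are the values of (3.1). An interior flat region $R$ has velocity $2/|R|$ at a local minimum, $-2/|R|$ at a local maximum, and $0$ otherwise. A region containing exactly one endpoint moves toward its neighbor at speed $1/|R|$.

### 3.3. The Quadratic Programming Form

In [13, Proposition 3.1], causality is expressed by a quadratic program between consecutive critical parameters. That form also follows, and it holds for any starting parameter and any step.

**Corollary 3.3.** *Let $\lambda,\mu\ge0$ and $w=u(\lambda)$. Then $u(\lambda+\mu)$ is the unique minimizer of*

$$\tfrac12\|x-w\|^2+\mu\sum_{i=1}^{n-1}\delta_i(w)D_ix$$

*subject to $\delta_i(w)D_ix\ge0$ when $\delta_i(w)\ne0$, and $D_ix=0$ when $\delta_i(w)=0$, for $1\le i<n$.*

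*Proof.* On the feasible set the objective equals $J_\mu(x;w)$. The unique minimizer of $J_\mu(\cdot\,;w)$ over $\mathbb R^n$ is $T_\mu w=u(\lambda+\mu)$, and it is feasible by Lemma 2.1. $\square$

## 4. Demonstration of the Analysis

For $f=(0,3,1,4)$, formulas (3.1)–(3.3) give the following path.

| $k$ | $\lambda_k$ | $u^{(k)}$ | $\alpha^{(k)}$ | Quotients in (3.3) |
|---|---|---|---|---|
| 0 | $0$ | $(0,3,1,4)$ | $(1,-2,2,-1)$ | $1,\ \tfrac12,\ 1$ |
| 1 | $\tfrac12$ | $(\tfrac12,2,2,\tfrac72)$ | $(1,0,0,-1)$ | $\tfrac32,\ \tfrac32$ |
| 2 | $2$ | $(2,2,2,2)$ | $(0,0,0,0)$ | none |

Here $(\tau_1,\tau_2,\tau_3)=(2,\tfrac12,2)$. Two jumps close together, so $K=2<n-1$.

## 5. Scope and Future Directions

The only property of the grid used in §2 is that each sample has at most two neighbors, joined to it with equal weight. That section therefore applies unchanged to periodic signals.

Some restriction of this kind is needed. With unequal weights on the differences, merged samples can separate [1]. On general graphs, causality can fail [7].

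The proof of Proposition 2.2 works for any seminorm in place of TV, provided (2.1) holds for the two minimizers in question. To establish causality for another such penalty, it is therefore enough to prove (2.1), which concerns a single denoising step.
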